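# Doubly logarithmic smoothed complexity for products of symmetric, power and exponential cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an interior-point method for conic problems that needs only primal Newton systems and the primal-dual lifting. For any logarithmically homogeneous self-concordant barrier with parameter $\nu$, it matches the $O(\sqrt\nu\ln\frac1\epsilon)$ estimate of Nesterov's nonsymmetric potential-reduction method. We prove a stronger estimate when the right-hand side and the objective undergo a random perturbation of relative size $\sigma$ that preserves strict feasibility. The constraint matrix is arbitrary and is not perturbed.

Let the cone in $R^n$ be a product of symmetric cones and of cones from a fixed finite list, whose barriers have gradients definable in polynomially bounded o-minimal structures. Power cones are an example. Then, after the initial centering, the expected number of steps is $O(\sqrt\nu\ln\frac n\sigma+\ln\ln\frac n\epsilon)$, with a constant depending only on the list. If exponential cones are also present, the last term is multiplied by a polynomial in $n/\sigma$.

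**Keywords:** conic problems, interior-point methods, nonsymmetric cones, self-concordant barriers, smoothed analysis, superlinear convergence.

## 1 Introduction

**Motivation.** The nonsymmetric potential-reduction method of Nesterov [16, Theorem 3] solves a problem over an arbitrary proper cone in

$$O\Big(\Omega(z_0)+\sqrt\nu\,\ln\frac{g_0}{\epsilon}\Big)\tag{1.1}$$

iterations. Here $g_0$ is the duality gap of the starting point $z_0$, and $\Omega(z_0)$ is its proximity to the central path. Recent methods for nonsymmetric cones [8, 17, 20, 24] improve the iteration in several respects, but their estimates keep the product $\sqrt\nu\ln\frac1\epsilon$. The last paragraph of [16] observes that the potential can fall much faster on easy problems, and leaves open how to turn this into a complexity bound.

Two lines of work go beyond this product. The first is local. Superlinear convergence is known for semidefinite problems with strict complementarity [11] (see [14] for the remaining case). It is also known for barriers with negative curvature, under sharpness and boundedness assumptions [19]. Strict complementarity and related conditions hold for generic data [2, 6]. These results do not bound, in terms of the dimension, the moment at which the fast convergence starts. In the worst case, following the central path can take exponentially many steps [3].

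The second line is probabilistic and is the closest to ours. For linear programs with a Gaussian perturbation of the data, Spielman and Teng [22] obtained a bound that is independent of the accuracy and logarithmic in the size of the perturbation. Their argument identifies an optimal vertex, so it does not apply to curved cones.

We bound the onset of fast convergence for curved cones, both symmetric and nonsymmetric. The right-hand side and the objective are perturbed at random by a relative amount $\sigma$, within the strictly feasible problems (Assumption 1). For products of symmetric cones and power cones with finitely many prescribed exponents, we replace (1.1) by the expected bound

$$O\Big(\mathbf E\,\Omega(z_0)+\sqrt\nu\,\ln\frac n\sigma+\ln\ln\frac n\epsilon\Big).\tag{1.2}$$

It is uniform in the constraint matrix, the number of factors, and the sizes of the symmetric factors. The accuracy enters through a double logarithm and is no longer multiplied by $\sqrt\nu$. We are not aware of such a bound even for semidefinite problems.

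Theorem 2 treats a wider class of factors. It also covers exponential cones, at a price polynomial in $n/\sigma$. For other cones, or for unperturbed data, the method retains (1.1), and we claim no better worst-case order.

**Contents.** Section 2 introduces the central path and its curvature. Section 3 presents the method and bounds its complexity by a curvature integral, for an arbitrary barrier. Integrals of this kind go back to [21], and tightening the centering as the steps grow is used in [11, 19].

In Section 4 we pass to Minty's variable $x-s$ [13] and show that it is a strongly monotone function of the data. This reduces the analysis to the proximal map of the barrier, which does not involve the constraints. The argument borrows from the area estimates for monotone maps [1], the conditioning technique of [5], and Wegner's estimate [23]. Section 5 examines the proximal maps of the individual cones. Section 6 proves the main theorem.

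**Notation and generalities.** We work in $R^n$ with the standard scalar product and norm $\|\cdot\|$. Let $K$ be a proper cone with dual cone $K^*$. Let $F\in C^3$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, and put $F_*(s)=\max_x\{-\langle s,x\rangle-F(x)\}$. We write $\|v\|_x=\langle F''(x)v,v\rangle^{1/2}$ and denote the dual norm by $\|\cdot\|_x^*$.

The following facts are standard [15, 18]. If $r=\|u-x\|_x<1$, then $u\in\operatorname{int}K$ and

$$(1-r)^2F''(x)\preceq F''(u)\preceq\frac{F''(x)}{(1-r)^2},\qquad \|F'(u)-F'(x)\|_x^*\le\frac r{1-r}.\tag{1.3}$$

Moreover,

$$\langle F'(x),x\rangle=-\nu,\qquad \|F'(x)\|_x^*=\sqrt\nu,\qquad \|F'''(x)[v,v]\|_x^*\le2\|v\|_x^2.\tag{1.4}$$

Finally, $\|u\|_x\le\langle-F'(x),u\rangle$ for $u\in K$. By the triangle inequality,

$$u\pm v\in K\quad\Longrightarrow\quad\|v\|_x\le\langle-F'(x),u\rangle.\tag{1.5}$$

## 2 Central path and its curvature

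Consider the pair of problems

$$\min_x\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad \max_{s,y}\{\langle b,y\rangle:\ s+A^*y=c,\ s\in K^*\},\tag{2.1}$$

where $A$ has full row rank. We are given a strictly feasible point $z_0=(x_0,s_0,y_0)$. Put

$$g_0=\langle s_0,x_0\rangle,\qquad \Omega(z_0)=F(x_0)+F_*(s_0)+\nu\ln\frac{g_0}\nu+\nu.$$

An *$\epsilon$-solution* is a strictly feasible point with $\langle s,x\rangle\le\epsilon$. Any two feasible pairs satisfy

$$\langle s,\tilde x\rangle+\langle\tilde s,x\rangle=\langle s,x\rangle+\langle\tilde s,\tilde x\rangle.\tag{2.2}$$

For $\mu>0$, let $x(\mu)$ minimize $f_\mu(x)=\langle c,x\rangle/\mu+F(x)$ subject to $Ax=b$. By the implicit function theorem, it is a $C^2$ function of $(\mu,b,c)$. The point $s(\mu)=-\mu F'(x(\mu))$ is dual feasible, and $\langle s(\mu),x(\mu)\rangle=\nu\mu$.

At a strictly feasible primal point $u$, all directions will come from the system

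$$F''(u)v+g\in\operatorname{range}A^*,\qquad Av=0.\tag{2.3}$$

For $g=c/\mu+F'(u)$, its solution is the Newton step $\delta_\mu(u)$, and we put $\lambda_\mu(u)=\|\delta_\mu(u)\|_u$. For $g=F'(u)$, we denote the solution by $d(u)$. Up to the Newton correction, this is the primal part of the affine-scaling direction of [16]. By (1.4), $\|d(u)\|_u\le\sqrt\nu$.

Write $\lambda=\lambda_\mu(u)$ and $r=\|u-x(\mu)\|_{x(\mu)}$. We use three standard properties of Newton's method [15, Chapter 4] and one property of the lifting [16, Theorem 2].

- **(N1)** The damped step $u+\delta_\mu(u)/(1+\lambda)$ decreases $f_\mu$ by at least $\lambda-\ln(1+\lambda)$.
- **(N2)** If $\lambda\le\frac14$, then $\lambda_\mu(u+\delta_\mu(u))\le2\lambda^2$.
- **(N3)** If $\lambda\le\frac18$, then $r\le\frac43\lambda$. If $r\le\frac14$, then $\lambda\le2r$.
- **(N4)** If $\lambda<1$, then the *lifting* $x=u-\delta_\mu(u)$, $s=\mu F''(u)x$ is strictly feasible, and $\langle s,x\rangle\le\mu(\sqrt\nu+\lambda)^2$.

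Define the *curvature* of the path and its tail integral by

$$\chi(\mu)=\mu^2\|x''(\mu)\|_{x(\mu)},\qquad \Gamma(\mu)=\int_0^\mu\chi(m)\,\frac{dm}m\in[0,\infty].$$

**Lemma 1** *We have $\mu x'(\mu)=d(x(\mu))$ and $\chi(\mu)\le4\nu$. If $\mu\le m$, then*

$$\|v\|_{x(\mu)}\le2\nu\,\frac m\mu\,\|v\|_{x(m)},\qquad v\in R^n.\tag{2.4}$$

**Proof:**
Differentiate the inclusion $c+\mu F'(x(\mu))\in\operatorname{range}A^*$ twice. This shows that the vectors

$$F'+\mu F''x',\qquad 2F''x'+\mu F'''[x',x']+\mu F''x''$$

lie in $\operatorname{range}A^*$. The first inclusion gives $\mu x'=d(x)$. Pairing the second vector with $x''\in\ker A$ and using (1.4), we get $\chi\le2\sqrt\nu+2\nu\le4\nu$.

If $\|v\|_{x(m)}\le1$, then $x(m)\pm v\in K$. By (1.5) and (2.2), $\|v\|_{x(\mu)}\le\langle s(\mu),x(m)\rangle/\mu\le\nu(\mu+m)/\mu$. □

## 3 Long-step IPM

Put

$$h_0=\ln(80\nu^{3/2}),\qquad \beta(h)=\tfrac18e^{-4h}.$$

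By (N2), one Newton step turns the bound $\lambda\le\beta(h)$ into $\lambda\le\beta(2h)$. The method updates a pair $(u,\mu)$ and a trial length $h$.

**0. Initialization.** Set $\mu=\mu_0=g_0/\nu$ and $u=x_0$. Make damped Newton steps until $\lambda_\mu(u)\le\frac18$.

**1. Short steps.** Repeat $\lceil10\sqrt\nu\,h_0\rceil$ times: divide $\mu$ by $1+\frac1{9\sqrt\nu}$ and make one Newton step. Then make Newton steps until $\lambda_\mu(u)\le\beta(h_0)$. Set $h=h_0$.

**2. Prediction.** Form

$$\hat\mu=e^{-h}\mu,\qquad \hat u=u-(1-e^{-h})\,d(u).$$

The trial is *successful* if $\hat u\in\operatorname{int}K$ and $\lambda_{\hat\mu}(\hat u)\le\beta(h/2)$.

a) After a success, set $(u,\mu)=(\hat u,\hat\mu)$, make two Newton steps, double $h$, and repeat Stage 2.

b) After a failure with $h>h_0$, halve $h$ and repeat Stage 2.

c) After a failure with $h=h_0$, go to Stage 1.

**3. Lifting.** As soon as the current pair satisfies $\lambda_\mu(u)\le\frac18$ and $\mu(\sqrt\nu+\frac18)^2\le\epsilon$, stop and return the lifting of $u$.

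The method is well defined. Indeed, $\delta_{\mu/(1+\theta)}(u)=(1+\theta)\delta_\mu(u)-\theta d(u)$. So an update of $\mu$ in Stage 1 leaves $\lambda\le\frac14$, and the Newton step restores $\lambda\le\frac18$. Every trial starts with $\lambda_\mu(u)\le\beta(h)$. By (N4), the output is an $\epsilon$-solution.

We denote by $N$ the total number of Newton steps and trials. Each of them needs at most two systems (2.3). The dual barrier is never evaluated, and the feasible set may be unbounded.

**Lemma 2** *If $\Gamma(\mu)\le e^{-4h}$, then the trial of length $h$ is successful.*

**Proof:**
Let $x=x(\mu)$ and $\hat x=x(\hat\mu)$. By (N3), $r=\|u-x\|_x\le\frac16e^{-4h}$. For $v=d(u)-d(x)$, system (2.3) gives

$$\|v\|_u^2=\langle F'(x)-F'(u)+(F''(x)-F''(u))d(x),\,v\rangle.$$

By (1.3),

$$(1-r)^2\|v\|_x\le\frac r{1-r}+\Big(\frac1{(1-r)^2}-1\Big)\sqrt\nu,$$

so $\|v\|_x\le6\sqrt\nu\,r$. Hence the exact tangent point $\tilde x=x+(\hat\mu-\mu)x'(\mu)$ satisfies $\|\hat u-\tilde x\|_x\le7\sqrt\nu\,r$. Also,

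$$\hat x-\tilde x=\int_{\hat\mu}^\mu(m-\hat\mu)\,x''(m)\,dm.$$

Applying (2.4) to both differences and using $h\ge h_0$, we obtain

$$\|\hat u-\hat x\|_{\hat x}\le2\nu e^h\big(7\sqrt\nu\,r+\Gamma(\mu)\big)\le5\nu^{3/2}e^{-3h}\le\tfrac1{16}e^{-2h}.$$

Thus $\hat u\in\operatorname{int}K$, and (N3) gives $\lambda_{\hat\mu}(\hat u)\le\beta(h/2)$. □

**Theorem 1** *Let $L=\max\{0,\ln(g_0/\epsilon)\}$. There is an absolute constant $C$ such that, for every barrier $F$,*

$$N\le C\big(1+\Omega(z_0)+\sqrt\nu\,L\big).\tag{3.1}$$

*Suppose in addition that, for some $a\in(0,1]$ and $\tau_*\ge0$,*

$$\Gamma(\mu_0e^{-\tau})\le e^{-a\tau}\quad\text{for all }\tau\ge\tau_*.\tag{3.2}$$

*Then*

$$N\le C\Big(\Omega(z_0)+\sqrt\nu\,\min\{\tau_*,L\}+\frac{\sqrt\nu\,\ln(2\nu)+\ln(2+L)}a\Big).\tag{3.3}$$

**Proof:**
On the feasible set, $f_{\mu_0}$ differs by a constant from $\langle s_0,x\rangle/\mu_0+F(x)$. The latter function equals $\nu+F(x_0)$ at $x_0$ and is bounded below by $-F_*(s_0)-\nu\ln\mu_0$. Hence $f_{\mu_0}(x_0)-\min f_{\mu_0}\le\Omega(z_0)$. By (N1), Stage 0 takes $O(1+\Omega(z_0))$ steps.

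Measure the progress by $\tau=\ln(\mu_0/\mu)$. The method has stopped by the time $\tau\ge T=L+\frac1{4\sqrt\nu}$. We count the steps as follows.

- A short step increases $\tau$ by at least $\frac1{10\sqrt\nu}$, and a success increases it by at least one.
- The centering at the end of Stage 1 takes $O(h_0)$ steps, which we charge to the short steps of that stage.
- A failure either starts Stage 1 or halves $h$, and there are no more halvings than successes.

Thus, after Stage 0, any value $\tau_1$ is reached in $O(1+\sqrt\nu\,\tau_1)$ steps, unless the method stops earlier. This proves (3.1), and also (3.3) in the case $\tau_*\ge L$.

Now take $\tau_1=\max\{\tau_*,4h_0/a\}$. Once $\tau\ge\tau_1$, completing a current Stage 1 costs $O(\sqrt\nu\,h_0)$ steps. From then on, by Lemma 2, every trial with $4h\le a\tau$ succeeds. In particular, Stage 1 is never entered again.

After a success with $8h\le a\tau$, all trials of length $2h$ succeed, so the length $h$ is never used again. There are therefore $O(\ln(2+T))$ such successes. Every other success multiplies $\tau$ by at least $1+a/8$, so there are $O(a^{-1}\ln(2+T))$ of them. The halvings are again bounded by the total number of successes, and (3.3) follows. □

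## 4 Randomly perturbed problems

In this section the barrier is still arbitrary.

**Assumption 1** *The matrix $A$ and the vectors $\bar x,\bar s,y_0$ are fixed, and*

$$\bar x+[-2\sigma,2\sigma]^n\subseteq K\cap[-1,1]^n,\qquad \bar s+[-2\sigma,2\sigma]^n\subseteq K^*\cap[-1,1]^n.$$

*The vectors $x_0-\bar x$ and $s_0-\bar s$ are independent and uniformly distributed in $[-\sigma,\sigma]^n$. The data of (2.1) are $b=Ax_0$ and $c=s_0+A^*y_0$.*

After scaling $b$ and $c$, every strictly feasible problem can serve as the center of this distribution. The admissible values $\sigma\le\frac12$ depend on how deep its strictly feasible point lies in the cones.

Multiplying $x_0,s_0,y_0$ by a positive number, and $\epsilon$ by its square, changes neither $N$, nor $L$, nor $\Omega(z_0)$. In all lemmas and proofs below, we apply this scaling with the factor $\sigma/(2n)$. The perturbation then has half-width $\rho$, and $\mu_0\le\bar\mu$, where

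$$\rho=\frac{\sigma^2}{2n},\qquad \bar\mu=\frac\rho{2\nu}.$$

Fix $\mu\le\bar\mu$ and write $x=x(\mu)$, $s=s(\mu)$. By (2.2), $\langle s_0,x\rangle+\langle s,x_0\rangle=g_0+\nu\mu\le\rho$. The balls of radius $\rho$ around $x_0$ and $s_0$ lie in $K$ and $K^*$, respectively. Together with (1.5), this gives

$$\|x\|+\|s\|\le1,\qquad \|v\|_x\le\|v\|/\mu\quad(v\in R^n).\tag{4.1}$$

Consider the *proximal map*

$$\Pi(w,\mu)=\arg\min_x\{\tfrac12\|x-w\|^2+\mu F(x)\}.$$

It is the $C^2$ solution of the equation $x+\mu F'(x)=w$. Denoting partial derivatives by subscripts, we have

$$\Pi_w=(I+\mu F''(x))^{-1},\qquad \Pi_\mu=-\Pi_wF'(x)=-\nabla_w(F\circ\Pi).\tag{4.2}$$

By (1.4), it follows that

$$\|\Pi_\mu\|\le\sqrt{\nu/\mu},\qquad \|\mu\Pi_\mu\|_x\le\sqrt\nu.\tag{4.3}$$

Put $w(\mu)=x(\mu)-s(\mu)$. Then $x(\mu)=\Pi(w(\mu),\mu)$ and $\|w(\mu)\|\le1$. If $P$ is the orthogonal projector onto $\ker A$, the linear constraints read

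$$\Pi(w,\mu)-Pw=(I-P)x_0+Ps_0.\tag{4.4}$$

Let $M$ be the derivative of $w(\mu)$ with respect to the shift $(x_0,s_0)\to(x_0+v,\,s_0-v)$ of the data. Put $\kappa=\|M\|$.

**Lemma 3** *For $\mu\le\bar\mu$, we have $\langle Mv,v\rangle\ge\|v\|^2$ for all $v$. Moreover, $\|w'(\mu)\|\le\kappa\sqrt{\nu/\mu}$, and*

$$\chi(\mu)\le\mu\Big(\kappa^3\|\Pi_{ww}\|\,\|\Pi_\mu\|^2+2\kappa^2\|\Pi_{w\mu}\|\,\|\Pi_\mu\|+\kappa\|\Pi_{\mu\mu}\|\Big),\tag{4.5}$$

*where the derivatives are taken at $(w(\mu),\mu)$.*

**Proof:**
Let $\dot x,\dot s$ be the derivatives of $x,s$ along the shift $v$. Then $\dot x-v\in\ker A$ is orthogonal to $\dot s+v\in\operatorname{range}A^*$. Since $\dot s=-\mu F''(x)\dot x$,

$$\langle Mv,v\rangle=\langle\dot x-\dot s,v\rangle=\|v\|^2-\langle\dot s,\dot x\rangle\ge\|v\|^2.$$

Put $J=\Pi_w-P$. Differentiating (4.4) along the shift gives $JM=I-2P$. This matrix is orthogonal, so $J$ is invertible and $\|J^{-1}\|=\kappa$. Differentiating (4.4) in $\mu$ gives

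$$Jw'=-\Pi_\mu,\qquad Jw''=-\Pi_{ww}[w',w']-2\Pi_{w\mu}w'-\Pi_{\mu\mu},\qquad x''=Pw''.$$

It remains to use (4.3) and the inequality $\chi\le\mu\|x''\|$, which follows from (4.1). □

**Lemma 4** *Fix $\mu\le\bar\mu$, and let $w=w(\mu)$.*

*a) If $U$ is a set of $k$ coordinates and $S\subseteq R^k$ is a Borel set, then $\mathbf P(w_U\in S)\le\rho^{-k}\operatorname{vol}S$.*

*b) $\mathbf E\,\kappa\le4n/\rho$.*

*c) If $\Phi\in C^2(R^n)$ is convex and $\|\Phi'\|\le D$ everywhere, then $\mathbf E\operatorname{tr}\Phi''(w)\le2nD/\rho$.*

**Proof:**
Fix the coordinates of $x_0$ and $s_0$ outside $U$. For the others, use the variables $v=(x_0)_U$ and $m=(x_0+s_0)_U$. Their joint density equals $(2\rho)^{-2k}$ on its support. The variable $m$ ranges over a cube of volume $(4\rho)^k$, and for fixed $m$ the variable $v$ ranges over a box. Hence, for an integrable function $f$ of the data and a constant $B\ge0$,

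$$\int f\,dv\le B\ \text{ on every such box}\quad\Longrightarrow\quad\mathbf E f\le\rho^{-k}B.\tag{4.6}$$

On a box, the map $v\mapsto w_U$ has Jacobian matrix $M_{UU}$, whose symmetric part dominates the identity. So this map is injective and $\det M_{UU}\ge1$. Its image lies in $[-1,1]^k$. By the change of variables formula,

$$\int\mathbf 1_S(w_U)\,dv\le\operatorname{vol}S,\qquad \int\det M_{UU}\,dv\le2^k.$$

The first inequality proves a).

Write $M=M_s+M_a$, with $M_s$ symmetric and $M_a$ skew-symmetric. The second inequality with $k=1$ gives $\mathbf E\|M_s\|\le\mathbf E\operatorname{tr}M\le2n/\rho$. For $U=\{i,j\}$, we have

$$\det M_{UU}=\det(M_s)_{UU}+(M_a)_{ij}^2\ge(M_a)_{ij}^2.$$

So $\mathbf E(M_a)_{ij}^2\le4/\rho^2$, and therefore $\mathbf E\|M_a\|\le2n/\rho$. This proves b).

Finally, $\operatorname{tr}\Phi''(w)\le\operatorname{tr}(\Phi''(w)M)$. The $i$th diagonal entry of $\Phi''(w)M$ is the derivative of $\partial_i\Phi(w)$ along a box with $U=\{i\}$. Its integral over this box is at most $2D$. Now (4.6) gives c). □

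## 5 Proximal maps of the factors

The proximal map of a product of cones acts on each factor separately. In this section, $F$, $\Pi$ and $w$ refer to one factor. Let $\mu\le\frac12$ and $0<\alpha\le\frac1{60}$. We call $w$ *$(\mu,\alpha)$-regular* if, at $(w,\mu)$,

$$\max\{\|\Pi_\mu\|,\|\Pi_{ww}\|,\|\Pi_{w\mu}\|\}\le\mu^{-1/20},\tag{5.1}$$

$$\mu\|\Pi_{\mu\mu}\|\le\mu^\alpha.\tag{5.2}$$

Regularity is preserved when $\alpha$ decreases.

**Symmetric cones.** A product of symmetric cones is symmetric, so we treat them as one factor. It is the cone of squares of a Euclidean Jordan algebra with product $\circ$ and unit $e$. We use $F=-\ln\det$ and coordinates that are orthonormal for the trace scalar product.

Recall from [10] that primitive idempotents have unit norm, $\|e\|\le\sqrt n$, and $\|u\circ v\|\le\|u\|\,\|v\|$. The smallest eigenvalue of the operator $v\mapsto u\circ v$ equals the smallest eigenvalue of $u$.

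**Lemma 5** *Under Assumption 1, for $\mu\le\bar\mu$, the symmetric block of $w(\mu)$ fails to be $(\mu,\alpha)$-regular with probability at most $13n^2\mu^{1/60}/\rho$.*

**Proof:**
Put $t=(10n)^{1/3}\mu^{1/60}$. We may assume $t\le1$, since otherwise the bound exceeds one. We have

$$\Pi=\tfrac12(w+\zeta),\qquad \zeta=(w^2+4\mu e)^{1/2}.$$

Differentiating $\zeta^2=w^2+4\mu e$ along a unit direction $(\dot w,\dot\mu)$, we get

$$\zeta\circ\dot\zeta=w\circ\dot w+2\dot\mu e,\qquad \zeta\circ\ddot\zeta=\dot w\circ\dot w-\dot\zeta\circ\dot\zeta.$$

Suppose that $w$ has no eigenvalue in $[-t,t]$. Then all eigenvalues of $\zeta$ exceed $t$. Since $\|w\|\le1$,

$$\|\dot\zeta\|\le3\sqrt n/t,\qquad \|\ddot\zeta\|\le10n/t^3=\mu^{-1/20}.$$

Thus $w$ is regular.

Now take $\Phi(w)=\operatorname{tr}(w^2+t^2e)^{1/2}$. This is the trace of a smooth convex function of one variable, so it is smooth and convex [4]. Also, $\|\Phi'\|\le\sqrt n$. If $w$ has an eigenvalue $\theta\in[-t,t]$, then the second derivative of $\Phi$ along the corresponding primitive idempotent is

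$$\frac{t^2}{(\theta^2+t^2)^{3/2}}\ge\frac1{3t}.$$

By Lemma 4c and Markov's inequality, this event has probability at most $6n^{3/2}t/\rho$, which gives the claim. □

**Definable barriers.** We use the following facts about o-minimal structures on the real field [9].

Sets and functions described by first-order formulas in definable objects are definable. This includes derivatives and suprema. In a definable family of subsets of $R$, the number of connected components is uniformly bounded.

A structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. In such a structure, a definable function of $\mu\downarrow0$ either vanishes for small $\mu$, or is asymptotic to $a\mu^\theta$ with $a\ne0$ and $\theta\in R$ [12].

Semialgebraic sets form a polynomially bounded structure, and it remains so after adding all real power functions. Adding the exponential function gives an o-minimal structure that is not polynomially bounded.

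**Lemma 6** *Let the factor have dimension $k$, and let $F'$ be definable in an o-minimal structure. Put $Q=[-1,1]^k$. There are positive constants $C$ and $\alpha$, depending only on $F$, such that the following holds for all $\mu\le\frac12$.*

*a) Inequality (5.1) holds on $Q$ outside a set of volume at most $C\mu^{1/50}$.*

*b) If the structure is polynomially bounded, then (5.2) holds on $Q$ outside a set of volume at most $C\mu^\alpha$.*

**Proof:**
The map $\Pi$ and its derivatives are definable. Let $f(w,\mu)$ be $C^1$ in $w$, with definable gradient $\nabla_wf$. Then $f$ has a uniformly bounded number of intervals of monotonicity on lines parallel to the axes. Integrating over these lines, we get, for every $\mu$ and every interval $Z$,

$$\int_{\{w\in Q:\ f(w,\mu)\in Z\}}\|\nabla_wf\|\,dw\le C\,|Z|.\tag{5.3}$$

For $w\in Q$, put $x=\Pi(w,\mu)$ and $s=x-w=-\mu F'(x)$. Then

$$\|x\|^2+\|s\|^2=\|w\|^2+2\nu\mu\le k+2\nu,\qquad F(x)+F_*(s)=\nu\ln\frac1\mu-\nu.\tag{5.4}$$

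Both barriers are bounded below on bounded sets. So, on $Q$, the values of $F\circ\Pi$ lie in an interval of length $C\ln\frac1\mu$.

Apply (5.3) to $F\circ\Pi$, to the entries of $\Pi_w$ (which lie in $[-1,1]$), and to the entries of $\Pi_\mu$. In view of (4.2), for any $t>0$ we obtain

$$\int_Q\|\Pi_\mu\|\le C\ln\frac1\mu,\qquad \int_Q\|\Pi_{ww}\|\le C,\qquad \int_{Q\cap\{\|\Pi_\mu\|\le t\}}\|\Pi_{w\mu}\|\le Ct.\tag{5.5}$$

Take $t=\mu^{-1/40}$. By Markov's inequality, the set $\{\|\Pi_\mu\|>t\}$ has volume at most $C\mu^{1/40}\ln\frac1\mu$. Outside it, (5.1) fails on a set of volume at most $C\mu^{1/40}$. This proves a).

Now let the structure be polynomially bounded. By (5.5) and Fatou's lemma, for almost all $w\in Q$,

$$\liminf_{\mu\downarrow0}\ \|\Pi_\mu(w,\mu)\|\Big/\ln\frac1\mu<\infty.$$

For such $w$, no entry of $\Pi_\mu$ can grow as a negative power of $\mu$. Hence $\Pi_\mu$ has a finite limit. Each entry of $\mu\Pi_{\mu\mu}$ has a limit in $[-\infty,\infty]$. This limit is zero, since otherwise the corresponding entry of $\Pi_\mu$ would diverge. Thus $\mu\Pi_{\mu\mu}\to0$ almost everywhere on $Q$, and so in measure.

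It remains to obtain a rate. Let

$$S(\mu,r)=\{w\in Q:\ \mu\|\Pi_{\mu\mu}\|>r\}.$$

Let $r(\mu)$ be the supremum of those $r>0$ for which $S(\mu,r)$ contains a translate of $[0,r]^k$, with $r(\mu)=0$ if there are none. This function is definable. It tends to zero, by the convergence in measure. Hence there is $\alpha>0$ such that $r(\mu)<\mu^\alpha$ for small $\mu$.

Denoting the coordinate vectors by $e_i$, put

$$S_0=S(\mu,r),\qquad S_i=\{w:\ w+[0,r]e_i\subseteq S_{i-1}\},\quad i=1,\dots,k.$$

These sets form definable families with parameters $(\mu,r)$. A line parallel to $e_i$ meets $S_{i-1}$ in a bounded number of intervals, so $\operatorname{vol}(S_{i-1}\setminus S_i)\le Cr$.

For $r=\mu^\alpha$ and small $\mu$, the set $S_k$ is empty. Therefore $\operatorname{vol}S(\mu,\mu^\alpha)\le C\mu^\alpha$. The remaining values of $\mu$ are covered by increasing $C$. □

**Exponential cone.** This cone has the standard barrier [7]

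$$F(x)=-\ln\psi-\ln x_2-\ln x_3,\qquad \psi=x_2\ell-x_1,\qquad \ell=\ln\frac{x_3}{x_2},\tag{5.6}$$

with $\nu=3$. Lemma 6a applies to it, but Lemma 6b does not. We call $w\in R^3$ *$\mu$-exceptional* if

$$\min\{|w_1|,|w_2|\}\le40\Big/\ln\frac1\mu.$$

**Lemma 7** *There is an absolute constant $C$ with the following property. For the barrier (5.6) and $\mu\le\frac12$, the points of $[-1,1]^3$ that are neither $\mu$-exceptional nor $(\mu,\frac1{60})$-regular form a set of volume at most $C\mu^{1/60}$.*

**Proof:**
We may assume that $\mu$ is small. By Lemma 6a, it suffices to consider non-exceptional points satisfying (5.1).

Put $\tau=\ln\frac1\mu$, $x=\Pi(w,\mu)$ and $s=x-w$. Then

$$s_1=-\frac\mu\psi,\qquad s_2=|s_1|(\ell-1)+\frac\mu{x_2},\qquad s_3=|s_1|e^{-\ell}+\frac\mu{x_3}.\tag{5.7}$$

By (5.4), $\|x\|\le3$ and $\|s\|\le3$. Hence $x_3\ge\mu/3$, and $x_2\ge\mu/3$ whenever $\ell\ge1$. It follows that $|\ell|\le\ln(9/\mu)$.

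Let $\xi_1,\xi_2,\xi_3$ be the derivatives of $\ln\psi$, $\ln x_2$, $\ln x_3$ with respect to $\ln\mu$, at fixed $w$. Put $\gamma=\xi_1+\xi_2+\xi_3$. By (4.2),

$$\gamma=-\mu\,\partial_\mu(F\circ\Pi),\qquad \mu\Pi_{\mu\mu}=\nabla_w\gamma.$$

The functions $\psi,x_2,x_3$ are concave. Therefore $\sum_j\xi_j^2\le\|\mu\Pi_\mu\|_x^2\le3$, by (4.3). We shall show that each $\xi_j$ is close to $0$ or $1$.

Both $x$ and $s$ have the derivative $v=\mu\Pi_\mu$ with respect to $\ln\mu$. By (5.1), $(1+|\ell|)\|v\|\le\mu^{0.9}$. Put $q=x_2/\psi$. Differentiating (5.7) and the definition of $\psi$, we obtain

$$\begin{aligned}
1-\xi_1&=-\psi v_1/\mu=O(\mu^{-0.1}\psi),\\
1-\xi_2+q(\xi_3-\xi_2)&=x_2\big(v_2+(\ell-1)v_1\big)/\mu=O(\mu^{-0.1}x_2),\\
1-\xi_3+q(\xi_2-\xi_3)&=(x_3v_3+x_2v_1)/\mu=O\big(\mu^{-0.1}(x_2+x_3)\big),\\
\psi\xi_1-x_2\xi_3&=(\ell-1)v_2-v_1=O(\mu^{0.9}).
\end{aligned}\tag{5.8}$$

In addition, $x_j\xi_j=v_j=O(\mu^{0.9})$ for $j=2,3$. There are three cases.

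*Case $\ell<-\tau/10$.* From $-3\le x_1<x_2\ell$ we get $x_2\le30/\tau$. Further, $x_2=x_3e^{-\ell}\ge\mu^{0.9}/3$ and $|s_1|\le s_3e^\ell\le3\mu^{0.1}$. Hence $s_2=O(\tau\mu^{0.1})$, and $|w_2|\le40/\tau$. The point is exceptional, so this case does not occur.

*Case $\ell>\tau/10$.* Here $x_2\le3\mu^{0.1}$, so $x_1<x_2\ell=O(\tau\mu^{0.1})$. Also, $|s_1|\le3/(\ell-1)$. Thus $w_1=x_1+|s_1|\le40/\tau$. Since $w$ is not exceptional, $x_1\le w_1<-40/\tau$. Therefore $\psi\ge40/\tau$ and $q\le\tau\mu^{0.1}$. As $x_2\le x_3$, relations (5.8) give

$$\xi_1=O(\tau\mu^{0.1}),\qquad \xi_j(1-\xi_j)=O(\tau\mu^{0.1}),\quad j=2,3.$$

*Case $|\ell|\le\tau/10$.* Here $x_2\xi_3=O(\mu^{0.8})$. The first and last relations in (5.8) give $\xi_1(1-\xi_1)=O(\mu^{0.7})$.

If $x_2\ge\mu^{0.6}$, then $x_3\ge\mu^{0.7}$, and $\xi_2,\xi_3=O(\mu^{0.2})$. Otherwise $x_2,x_3\le\mu^{0.5}$, and the middle relations in (5.8) read

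$$\begin{pmatrix}1+q&-q\\-q&1+q\end{pmatrix}\begin{pmatrix}1-\xi_2\\1-\xi_3\end{pmatrix}=O(\mu^{0.4}).$$

This matrix dominates the identity, so $\xi_2,\xi_3=1+O(\mu^{0.4})$.

Thus, for small $\mu$, the value $\gamma$ is within $\mu^{0.08}$ of one of the numbers $0,1,2,3$. Apply (5.3) to $\gamma$ and to these four intervals. By Markov's inequality, the points under consideration with $\|\nabla_w\gamma\|>\mu^{0.04}$ have volume $O(\mu^{0.04})$. All the others satisfy (5.2). □

## 6 Smoothed complexity bound

Fix a finite, possibly empty, list $\mathcal L$ of proper cones with logarithmically homogeneous self-concordant barriers. We require the gradient of each barrier to be definable in a polynomially bounded o-minimal structure.

Every barrier with semialgebraic gradient qualifies. So does the barrier

$$-\ln\big(x_1^{2\theta}x_2^{2-2\theta}-x_3^2\big)-\ln x_1-\ln x_2$$

of the power cone, for any real $\theta\in(0,1)$ (see [7]).

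**Theorem 2** *Let $K\subset R^n$ be a product of symmetric cones, any number of cones from $\mathcal L$, and $p\ge0$ exponential cones. Let $F$ be the sum of the barriers described above. Suppose that Assumption 1 holds and $\epsilon\le\frac1{10}$. Then the method of Section 3 finds an $\epsilon$-solution of (2.1) in $N$ steps, where*

$$\mathbf E\,N\le C\Big(\mathbf E\,\Omega(z_0)+\sqrt\nu\,\ln\frac n\sigma+\Big(1+\frac{pn\sqrt\nu}{\sigma^2}\Big)\ln\ln\frac n\epsilon\Big).\tag{6.1}$$

*Moreover, for any $\eta\in(0,1)$, with probability at least $1-\eta$ and simultaneously for all such $\epsilon$,*

$$N\le C\Big(\Omega(z_0)+\sqrt\nu\,\Big(\ln\frac n{\sigma\eta}+\frac{pn}{\sigma^2\eta}\Big)+\ln\ln\frac n\epsilon\Big).\tag{6.2}$$

*The constant $C$ depends only on $\mathcal L$. For $p=0$, estimate (6.1) is (1.2).*

**Proof:**
All constants below depend only on $\mathcal L$. Put $\Lambda=n/\sigma\ge2$. Then $\nu\le Cn$ and $1/\rho\le\Lambda^3$. For the original data $g_0\le n$, so $L\le\bar L=\ln(n/\epsilon)$, where $\epsilon$ is the original accuracy. Choose $\alpha\le\frac1{60}$ for which Lemma 6 holds for all members of $\mathcal L$.

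Fix $\mu\le\bar\mu$. Let $X_\mu$ be the event that some exponential block of $w(\mu)$ is $\mu$-exceptional.

Suppose that all blocks of $w(\mu)$ are $(\mu,\alpha)$-regular and that $\kappa\le\mu^{-\alpha/2}$. For the whole product, the norms of $\Pi_{ww}$ and $\Pi_{w\mu}$ do not exceed the largest of the block norms. The norms of $\Pi_\mu$ and $\Pi_{\mu\mu}$ exceed the largest block norm by a factor of at most $\sqrt n$. Hence (4.5) gives

$$\chi(\mu)\le3n\,\mu^{1-3\alpha/2-3/20}+\sqrt n\,\mu^{\alpha/2}\le4n\,\mu^{\alpha/2}.$$

The nonsymmetric blocks have bounded dimension. By Lemmas 4–7 and Markov's inequality, the probability that our supposition fails while $X_\mu$ does not occur is at most

$$\frac{4n}\rho\,\mu^{\alpha/2}+\frac{13n^2}\rho\,\mu^{1/60}+\frac{Cn}{\rho^C}\,\mu^\alpha.$$

Since $\chi\le4\nu$ always holds, we conclude that

$$\mathbf E\big[\chi(\mu)(1-\mathbf 1_{X_\mu})\big]\le\Lambda^C\mu^{\alpha/2}.$$

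By Fubini's theorem, the random variable

$$Y=\int_0^{\bar\mu}\chi(\mu)\,(1-\mathbf 1_{X_\mu})\,\mu^{-\alpha/4}\,\frac{d\mu}\mu$$

satisfies $\mathbf E\,Y\le\Lambda^C$.

Let $\tau_X$ be the supremum of $\ln\frac1\mu$ over those $\mu\le\bar\mu$ for which $X_\mu$ occurs. Put $\tau_X=0$ if there are none; this is always the case for $p=0$. Recall that $\mu_0\le\bar\mu<1$. For $\tau\ge\tau_X$, we therefore have $\Gamma(\mu_0e^{-\tau})\le Ye^{-\alpha\tau/4}$. So condition (3.2) holds with

$$a=\frac\alpha8,\qquad \tau_*=\tau_X+\frac8\alpha\ln(1+Y).\tag{6.3}$$

Let us estimate $\tau_X$ for $p\ge1$. Take $t\ge C\ln\Lambda$, with $C$ so large that $e^{-t}\le\bar\mu$ and $8n\sqrt\nu\,t^2e^{-t/2}\le1$. By Lemmas 3 and 4b, the variation

$$V=\int_0^{e^{-t}}\|w'(\mu)\|\,d\mu$$

has expectation at most $8n\sqrt\nu\,e^{-t/2}/\rho$. Hence $\mathbf P(V>1/t)\le1/(\rho t)$.

If $\tau_X>t$ and $V\le1/t$, then one of $2p$ prescribed coordinates of $w(e^{-t})$ lies in $[-41/t,41/t]$. By Lemma 4a,

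$$\mathbf P(\tau_X>t)\le\frac{1+164p}{\rho t}\le\frac{330\,pn}{\sigma^2t}.\tag{6.4}$$

Integrating (6.4) and applying Jensen's inequality to $\ln(1+Y)$, we get

$$\mathbf E\min\{\tau_*,\bar L\}\le C\ln\Lambda+\frac{330\,pn}{\sigma^2}\ln(2+\bar L).$$

By (6.4) and Markov's inequality for $Y$, with probability at least $1-\eta$ we also have

$$\tau_*\le C\Big(\ln\frac\Lambda\eta+\frac{pn}{\sigma^2\eta}\Big).$$

The variable $\tau_*$ does not depend on $\epsilon$. Substituting these two estimates into (3.3), we obtain (6.1) and (6.2). □

The method is a path-following scheme, but its gain can be read in terms of the potential. Up to an additive constant, the potential in Theorem 3 of [16] is $\Omega(z)+\sqrt\nu\ln\langle s,x\rangle$. By Theorem 2 of [16], a successful trial of length $h$ decreases its value at the lifted points by $\sqrt\nu\,h-O(1)$. For $p=0$, the successful lengths begin to grow geometrically after an expected $O(\sqrt\nu\ln\frac n\sigma)$ steps beyond the initial centering. Thus, for perturbed problems, large drops of the potential do yield a complexity bound.

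Two questions remain open. Our proof gives no explicit dependence of $C$ on the list $\mathcal L$, so it does not control a single nonsymmetric factor of growing dimension. We also do not know whether another predictor can remove the polynomial factor that the exponential cones contribute to (6.1).
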